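# Abstain or Outvote: The Limiting Price of Weak Optimality in Agnostic Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier is *weakly optimal* if, on the region where it predicts, its risk is at most that of the best hypothesis in the class, with no additive slack. For every VC class and every marginal distribution, we determine the limiting minimax rejection mass of learners that are weakly optimal on all distributions. Here the predictor may lie outside the class, and the failure probability $\delta$ tends to zero subexponentially in the sample size $m$. Arbitrary labels with best-in-class error $\nu$ turn out to cost exactly as much as noise-free labels of which a fraction $2\nu$ has been erased. No noise condition is assumed.

For VC-dimension $d$ and star number $\mathfrak s$, our strategy rejects mass at most $2\nu+\tilde O(\mathfrak s\sqrt{\nu d/m}+\mathfrak s d/m)$, whereas earlier guarantees have a leading term of order $\mathfrak s\nu$. For linear classifiers under any density, the limit is $\min\{2\nu,1\}$. If the predictor must belong to the class, $2\nu+o(1)$ is still attainable for fixed $\delta$ and finite $\mathfrak s$, but can be unattainable for $\delta=o(m^{-2})$.

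## 1 Introduction

How much of the domain must a classifier give up in order to be, on the rest, at least as good as the best hypothesis in its class? El-Yaniv and Wiener [1] called such a classifier weakly optimal. They proved that the rejected mass vanishes when the excess loss satisfies a Bernstein condition and the disagreement coefficient $\theta$ is finite.

The Bernstein condition fails as soon as two essentially different hypotheses tie for the best risk $R^*$. Gelbhart and El-Yaniv [4] removed it and obtained rejection mass $\tilde O(\theta\cdot(R^*+d/m))$. This bound says nothing once $\theta>1/R^*$, however large the sample is. Both strategies copy the best hypothesis wherever they predict, and for strategies of this kind a dependence on $\theta$ is unavoidable [4].

Weak optimality does not require copying, and we show that it can be much cheaper. Our starting point is a dichotomy that holds for every VC class and every distribution (Theorem 5.5). Either the sample reveals a weighted vote that beats every hypothesis, so that nothing need be rejected, or the risks of all hypotheses are reproduced by a distribution whose Bayes classifier is in the class. On such a distribution every weakly optimal learner is forced to abstain wherever indistinguishable hypotheses disagree.

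The dichotomy gives matching upper and lower bounds in the large-sample limit, for each class and each marginal (Theorem 5.7). In particular, the limiting price is at most $2R^*$ for classes of finite star number and for linear classifiers under any density. The disagreement coefficient no longer multiplies the noise.

A vote need not belong to the class, whereas the model of [1] requires a predictor from the class. Section 7 treats that requirement. A second strategy meets it with rejection mass $2R^*+o(1)$ at any fixed confidence, for instance when the star number is finite. At very high confidence, leaving the class can be necessary. All our results are statistical, and we make no claims about running time.

## 2 Setting and definitions

Let $\mathcal H$ be a class of classifiers $h:\mathcal X\to\{\pm1\}$ with VC-dimension $1\le d<\infty$. The training sample $S_m$ is drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{\pm1\}$ with marginal $\mu$. We write $R(f)\triangleq\Pr\{f(X)\ne Y\}$ and $R^*\triangleq\min_{h\in\mathcal H}R(h)$, and we consider only distributions for which the minimum is attained. Hats denote empirical quantities. Singletons, and all sets and suprema below, are assumed measurable.

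A *selective classifier* is a pair $(f,g)$ with $f:\mathcal X\to\{\pm1\}$ and $g:\mathcal X\to\{0,1\}$. It predicts $f(x)$ if $g(x)=1$ and rejects $x$ otherwise. It is *proper* if $f\in\mathcal H$. Its coverage and risk are
$$\Phi(f,g)\triangleq\mathbb E\,g(X),\qquad R(f,g)\triangleq\frac{\mathbb E[\mathbb I(f(X)\ne Y)\,g(X)]}{\Phi(f,g)},$$
with $0/0=0$. For $G\subseteq\mathcal H$, let $DIS(G)$ be the set of points on which two members of $G$ differ.

The *star number* $\mathfrak s$ [5] is the largest $k$, possibly infinite, for which there are $x_1,\dots,x_k$ and $h_0,\dots,h_k\in\mathcal H$ with $h_i(x_j)\ne h_0(x_j)\iff i=j$. It equals the worst-case disagreement coefficient. In particular, by [5, Theorem 10], every distribution $Q$ on $\mathcal X$, every $h\in\mathcal H$ and every $r>0$ satisfy
$$Q\big(DIS(\{h'\in\mathcal H: Q(h'\ne h)\le r\})\big)\le\mathfrak s r.\tag{1}$$

## 3 Weak optimality and erased labels

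A possibly randomized learner is *$\delta$-weakly optimal* if, for every $P$ and every risk minimizer $h^*$ of $P$, its output satisfies $R(f,g)\le R(h^*,g)$ with probability at least $1-\delta$. It is *$\delta$-pointwise-competitive* [3] if the same holds for the stronger event that $f=h^*$ on $\{g=1\}$.

Fix $\mathcal H$ and $\mu$. The *price of weak optimality* at error level $\nu$ is
$$\rho_m(\nu,\delta)\triangleq\inf_{\delta\text{-weakly optimal learners}}\ \ \sup_{P:\ P_X=\mu,\ R^*\le\nu}\ \mathbb E\,[1-\Phi(f,g)].$$
The learner may be tailored to $\mu$ and $\nu$, but its weak optimality must hold on all distributions.

We will express this price through a quantity that involves no labels. For $q:\mathcal X\to[0,1]$ let
$$\mathcal B_q(h,r)\triangleq\{h'\in\mathcal H:\ \mathbb E_\mu[q\,\mathbb I(h'\ne h)]\le r\}.$$

**Definition 3.1 (erasure profile).** *For $\nu\ge0$ and $r>0$,*
$$\Psi(\nu,r)\triangleq\sup_{h\in\mathcal H,\ \mathbb Eq\ge1-2\nu}\mu\big(DIS(\mathcal B_q(h,r))\big),\qquad\Psi(\nu)\triangleq\lim_{r\downarrow0}\Psi(\nu,r).$$
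*We also set*
$$\omega(r)\triangleq\sup_{h\in\mathcal H,\ q}\ \mathbb E\big[q\,\mathbb I\big(DIS(\mathcal B_q(h,r))\big)\big].$$

To interpret $\Psi$, suppose the labels are given by $h$ without noise, but the label of $x$ is erased with probability $1-q(x)$. The noise-free strategy of [2] rejects the disagreement set of the version space. With probability $1-1/m$ the version space lies in $\mathcal B_q(h,O(d\ln m/m))$, by Theorem 5.1 below. Conversely, each member of $\mathcal B_q(h,r)$ belongs to it with probability at least $(1-r)^m$. Hence $\Psi(\nu)$ is the limiting worst-case rejection mass of noise-free learning when up to a fraction $2\nu$ of the labels is erased.

**Lemma 3.2.** *For $t\ge0$ and $K\ge1$,*

*(i) $\Psi(\nu+t,r)\le\Psi(\nu,r+2t)$;*

*(ii) $\Psi(\nu,r)\le2\nu+\omega(r)$;*

*(iii) $\omega(Kr)\le K\omega(r)$;*

*(iv) $\omega(r)\le\mathfrak sr$.*

*Proof.* (i) Suppose $1-2\nu-2t\le\mathbb Eq<1-2\nu$. Choose $\lambda\in(0,1]$ so that $q'=q+\lambda(1-q)$ has mean $1-2\nu$. Then $q'\ge q$ and $\mathbb E(q'-q)\le2t$, so $\mathcal B_q(h,r)\subseteq\mathcal B_{q'}(h,r+2t)$.

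(ii) Every set $A$ satisfies $\mu(A)\le\mathbb E(1-q)+\mathbb E[q\,\mathbb I(A)]$.

(iii) We have $\mathcal B_q(h,Kr)=\mathcal B_{q/K}(h,r)$.

(iv) If $\mathbb Eq>0$, apply (1) to the distribution $q\mu/\mathbb Eq$ and the radius $r/\mathbb Eq$. $\square$

Let $P_{h,q}$ be the distribution with marginal $\mu$ and $\mathbb E[Y\mid X]=q(X)h(X)$. It is obtained by replacing each erased label with a fair coin. Its risk function is
$$R_{h,q}(f)=\tfrac12(1-\mathbb Eq)+\mathbb E[q\,\mathbb I(f\ne h)],\tag{2}$$
so $h$ is a Bayes classifier for it.

## 4 A learning strategy

The strategies of [1, 4] reject the disagreement set of all hypotheses with low empirical error. This set can be much larger than $R^*$, because those hypotheses may err in different places. But when they do, a vote among them can correct their errors. Strategy 1 searches for such a vote and abstains only if the search fails.

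Throughout, put
$$\sigma(n,\delta,d)\triangleq C_0\sqrt{\frac{d\ln 2n+\ln(2/\delta)}{n}},$$
where $C_0$ is a sufficiently large absolute constant. We write $F_+=\max\{F,0\}$ and $F_-=\max\{-F,0\}$.

---

**Strategy 1** Abstain or outvote

---

**Input:** $S_m$ with $m\ge3$, $\delta$, $d$

**Output:** a selective classifier $(f,g)$

1. Take disjoint blocks $S^1,S^2,S^3$ of size $n=\lfloor m/3\rfloor$ and set $\sigma=\sigma(n,\delta,d)$.
2. Let $\hat R$ be the empirical error on $S^1$ and let $\hat h$ minimize it over $\mathcal H$. Set
$$b_h=\hat R(h)^{1/2}+2\sigma,\qquad b=b_{\hat h},\qquad G=\{h\in\mathcal H:\hat R(h)\le b^2\}.$$
3. Set $\phi_h=(b/b_h)\,\mathbb I(h\ne\hat h)$. Let $\mathcal C$ consist of all finite sums $F=\alpha_0+\sum_h\alpha_h\phi_h$ with $|\alpha_0|+\sum_h|\alpha_h|\le1$.
4. Let $\hat\Gamma(F)$ be the average of $y\hat h(x)F(x)-F_+(x)$ over $S^2$.
5. If some $F\in\mathcal C$ has $\hat\Gamma(F)>9\sigma b$, fix such an $F$. For $u\in[0,1]$, let $f_u$ equal $-\hat h$ on $\{F<-u\}$ and $\hat h$ elsewhere. Return the $f_u$ with least error on $S^3$, together with $g\equiv1$.
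6. Otherwise return $f=\hat h$ and $g=\mathbb I(\mathcal X\setminus DIS(G))$.

---

Since $\mathbb I(h\ne\hat h)=(1-h\hat h)/2$, the function $(F+u)\hat h$ is a linear combination of hypotheses. Its sign is $f_u$, with ties resolved by $\hat h$. So $f_u$ is a weighted vote, possibly with negative weights.

## 5 Analysis

In this section we use the notation of Strategy 1, together with
$$Z\triangleq Y\hat h(X),\qquad\Gamma(F)\triangleq\mathbb E[ZF(X)-F_+(X)],\qquad\epsilon(\nu)\triangleq\sigma\sqrt\nu+3\sigma^2.$$
Every classifier $f$ satisfies
$$R(f)=\tfrac12(1-\mathbb EZ)+\mathbb E[Z\,\mathbb I(f\ne\hat h)].\tag{3}$$
Since $b\le b_h$, every $F\in\mathcal C$ satisfies $|F|\le1$.

**Theorem 5.1** (Vapnik and Chervonenkis; see [6, Theorem 5.1])**.** *Consider a class of events with growth function $\Pi$ and an i.i.d. sample of size $n$. Let $\kappa=2\sqrt{(\ln\Pi(2n)+\ln(8/\delta))/n}$. With probability at least $1-\delta$, every event $A$ in the class satisfies $|P(A)-\hat P(A)|\le\kappa\max\{P(A),\hat P(A)\}^{1/2}$, and consequently*
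$$\big|P(A)^{1/2}-\hat P(A)^{1/2}\big|\le\kappa.$$

By Sauer's lemma, the error events of $\mathcal H$ have $\Pi(2n)\le(2n+1)^d$. So, with probability at least $1-\delta/3$,
$$|R(h)^{1/2}-\hat R(h)^{1/2}|\le\sigma\quad\text{for all }h\in\mathcal H.\tag{4}$$

**Lemma 5.2.** *If (4) holds, then $G$ contains every risk minimizer, and every $h\in\mathcal H$ satisfies $\sqrt{R(h)}\le b_h-\sigma$ and $\sigma b_h\le\epsilon(R(h))$. Moreover,*
$$\sigma b\le\epsilon(R^*),\qquad R(\hat h)\le R^*+4\sigma b,\qquad R(h)\le R^*+8\sigma b\ \text{ for }h\in G.$$

*Proof.* By (4), $\sqrt{R(h)}+\sigma\le b_h\le\sqrt{R(h)}+3\sigma$. Let $h^*$ be a risk minimizer. Since $b\le b_{h^*}$,
$$b-3\sigma\le\sqrt{R^*}\le R(\hat h)^{1/2}\le b-\sigma.$$
Thus $\sigma b\le\epsilon(R^*)$ and $\hat R(h^*)^{1/2}\le b$. Factoring the difference of squares gives $R(\hat h)-R^*\le2\sigma\cdot2b$. For $h\in G$ we have $\sqrt{R(h)}\le b+\sigma$, and in the same way $R(h)-R^*\le4\sigma\cdot2b$. $\square$

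The votes can have much larger VC-dimension than $\mathcal H$. Nevertheless, $\Gamma$ can be estimated as accurately as the risk of $\hat h$.

**Lemma 5.3.** *Fix $S^1$ satisfying (4). With probability at least $1-\delta/3$ over $S^2$,*
$$\sup_{F\in\mathcal C}|\hat\Gamma(F)-\Gamma(F)|\le\sigma b.$$

*Proof.* Let $\sigma_0=\sigma/C_0$. The implicit constants in this proof do not depend on $C_0$. Write $F=\alpha_0+F_0$ and $\psi_F=ZF-F_+\in[-2,1]$. Rounding $\alpha_0$ toward zero to a multiple of $1/n$ changes $\psi_F$ by at most $2/n=O(\sigma_0^2)$. It therefore suffices to treat $2n+1$ values of $\alpha_0$. Fix one of them.

We have $\mu(h\ne\hat h)\le R(h)+R(\hat h)\le2b_h^2$. Hence each $\phi_h$, and so each $F_0$, has $L^2(\mu)$ norm at most $\sqrt2\,b$. Also $\Pr\{Z=-1\}\le b^2$, and
$$|\psi_F-\alpha_0+(\alpha_0)_+|\le2\,\mathbb I(Z=-1)+2|F_0|.$$
So $\mathrm{Var}\,\psi_F\le25b^2$.

Let $\mathrm{Rad}$ be the expected Rademacher average of the functions $\psi_F$. At each example, $\psi_F$ is a 2-Lipschitz function of $F_0$. By the contraction lemma [8, Lemma 26.9] and linearity, $\mathrm{Rad}$ is at most twice the expected Rademacher average of $\{\pm\phi_h\}$.

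Since $b_h$ takes at most $n+1$ values, this last class has at most $2(n+1)^{d+1}$ restrictions to $S^2$. By Theorem 5.1, with probability at least $1-1/n$ every $\phi_h$ has empirical $L^2$ norm at most $(b/b_h)(\sqrt2\,b_h+\sigma)\le2b$. The expected largest norm is thus at most $2b+1/n\le3b$. Massart's finite class lemma [8, Lemma 26.8] now gives $\mathrm{Rad}=O(b\sigma_0)$.

Finally we apply [7, Theorem 2.1]. For functions with values in $[-2,1]$ and variance at most $v$, it states that with probability at least $1-2e^{-x}$ all empirical means are within
$$4\,\mathrm{Rad}+\sqrt{2vx/n}+4x/n$$
of their expectations. Take $x=\ln(6(2n+1)/\delta)$ and a union bound over $\alpha_0$. The total deviation is $O(b\sigma_0+\sigma_0^2)=O(b\sigma_0)$, which is at most $\sigma b$ when $C_0$ is large enough. $\square$

The next lemma explains what each outcome of the search means. Its second part is a duality argument of the kind used in [10, 11].

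**Lemma 5.4.** *(i) For each $F\in\mathcal C$ there is $u\in[0,1]$ with $R(f_u)\le R(\hat h)-\Gamma(F)$.*

*(ii) If $\sup_{\mathcal C}\Gamma\le\gamma$, there is $q:\mathcal X\to[0,1]$ with $|\mathbb E(Z-q)|\le\gamma$ and $|\mathbb E[(Z-q)\phi_h]|\le\gamma$ for all $h\in\mathcal H$.*

*Proof.* (i) By (3), $\int_0^1(R(f_u)-R(\hat h))\,du=\mathbb E[ZF_-]$. Since $Z\le1$,
$$\Gamma(F)=\mathbb E[(Z-1)F_+]-\mathbb E[ZF_-]\le-\mathbb E[ZF_-].$$
Some $u$ does at least as well as the average.

(ii) The $[0,1]$-valued functions form a convex, weakly compact subset of $L^2(\mu)$, and $\mathcal C$ is convex. The payoff $\mathbb E[(Z-q)F]$ is affine and weakly continuous in each argument. For fixed $F$ it is minimized by $q=\mathbb I(F>0)$, where it equals $\Gamma(F)$. The minimax theorem [9] gives
$$\min_q\sup_{F\in\mathcal C}\mathbb E[(Z-q)F]=\sup_{F\in\mathcal C}\Gamma(F)\le\gamma.$$
Apply this to $F=\pm1$ and $F=\pm\phi_h$. $\square$

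**Theorem 5.5.** *For every $P$, with probability at least $1-\delta$ the output of Strategy 1 satisfies one of the following.*

*(a) Nothing is rejected and $R(f)<R^*$.*

*(b) The predictor $f=\hat h$ agrees with every risk minimizer on $\{g=1\}$. Moreover, there is $q:\mathcal X\to[0,1]$ such that*
$$|R_{\hat h,q}(h)-R(h)|\le15\,\epsilon(R(h))\ \text{ for all }h\in\mathcal H,\qquad\{g=0\}\subseteq DIS\big(\mathcal B_q(\hat h,28\,\epsilon(R^*))\big).$$

*In both cases $R(f,g)\le R(h^*,g)$ for every risk minimizer $h^*$, and*
$$1-\Phi(f,g)\le\Psi\big(R^*,46\,\epsilon(R^*)\big).$$

*Proof.* Assume (4) and the conclusion of Lemma 5.3. If Step 5 returns, the family $\{f_u\}$ is independent of $S^3$ and has at most $2n+1$ restrictions to any $2n$ points. In that case assume also that the analogue of (4) holds for this family on $S^3$. These assumptions fail with total probability at most $\delta$.

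Suppose Step 5 returns. Then $\Gamma(F)>8\sigma b$. By Lemmas 5.4(i) and 5.2, some $u$ satisfies
$$R(f_u)<R(\hat h)-8\sigma b\le R^*-4\sigma b.$$
The returned $f$ has $\sqrt{R(f)}\le\sqrt{R(f_u)}+2\sigma$. Since $\sqrt{R(f_u)}\le b-\sigma$, squaring gives $R(f)\le R(f_u)+4\sigma b<R^*$. This is (a).

Suppose Step 6 returns. The set $G$ contains $\hat h$ and all risk minimizers, so they agree on $\{g=1\}$. We have $\sup_{\mathcal C}\Gamma\le10\sigma b$, so Lemma 5.4(ii) gives $q$ with
$$|\mathbb E(Z-q)|\le10\sigma b,\qquad|\mathbb E[(Z-q)\,\mathbb I(h\ne\hat h)]|\le10\sigma b_h\quad(h\in\mathcal H).$$
Comparing (2) with (3), we get $|R_{\hat h,q}(h)-R(h)|\le15\sigma b_h\le15\,\epsilon(R(h))$.

For $h\in G$ we have $b_h\le b+2\sigma\le2b$, and therefore
$$\mathbb E[q\,\mathbb I(h\ne\hat h)]\le R(h)-R(\hat h)+20\sigma b\le28\sigma b.$$
So $G\subseteq\mathcal B_q(\hat h,28\sigma b)$, which proves (b). Finally,
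$$\mathbb Eq\ge1-2R(\hat h)-10\sigma b\ge1-2(R^*+9\sigma b).$$
By Lemma 3.2(i), the rejected mass is at most $\Psi(R^*+9\sigma b,28\sigma b)\le\Psi(R^*,46\sigma b)$. $\square$

We turn to lower bounds, which apply to proper and improper learners alike.

**Lemma 5.6.** *Run any $\delta$-weakly optimal learner on $m$ examples from $P_{h,q}$, where $h\in\mathcal H$.*

*(i) For each $x$, $\Pr\{g(x)=1,\ f(x)\ne h(x)\}\le\delta$.*

*(ii) For $r\in[0,1]$ and each $x\in DIS(\mathcal B_q(h,r))$, $\Pr\{g(x)=0\}\ge(1-r)^m-2\delta$.*

*Proof.* (i) Mix $P_{h,q}$ with a point mass of weight $\eta>0$ at $(x,h(x))$. Under the mixture,
$$\mathbb E\big[(\mathbb I(f\ne Y)-\mathbb I(h\ne Y))\,g\big]=(1-\eta)\,\mathbb E_\mu[qg\,\mathbb I(f\ne h)]+\eta\,g(x)\,\mathbb I(f(x)\ne h(x)).$$
So $h$ is a risk minimizer, and the event in (i) violates weak optimality. Its probability under the mixture is therefore at most $\delta$. Let $\eta\to0$.

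(ii) Choose $h'\in\mathcal B_q(h,r)$ with $h'(x)\ne h(x)$. The total variation distance between $P_{h,q}$ and $P_{h',q}$ is $\mathbb E[q\,\mathbb I(h\ne h')]\le r$. We can thus couple the runs on these two distributions so that they coincide with probability at least $(1-r)^m$. If they coincide and accept $x$, the event in (i) occurs for one of them. $\square$

In case (b) of Theorem 5.5, this justifies each rejection individually. The distribution $P_{\hat h,q}$ has the same marginal as $P$ and nearly the same risk for every hypothesis. Given $m'$ examples from it, any $\delta$-weakly optimal learner rejects each point rejected by Strategy 1 with probability at least $1-28m'\epsilon(R^*)-2\delta$. This comparison is informative for $m'\ll1/\epsilon(R^*)$. The difference between the two sample sizes disappears in the limit.

**Theorem 5.7.** *For every VC class $\mathcal H$, marginal $\mu$, $\nu\in[0,1]$ and $r\in(0,1]$,*
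$$\big((1-r)^m-2\delta\big)\,\Psi(\nu,r)\ \le\ \rho_m(\nu,\delta)\ \le\ \Psi\big(\nu,46\,\epsilon(\nu)\big)+\delta.$$
*If $\delta_m\to0$ and $\ln(1/\delta_m)=o(m)$, then*
$$\lim_{m\to\infty}\rho_m(\nu,\delta_m)=\Psi(\nu).$$
*Strategy 1 attains this limit without knowing $\mu$ or $\nu$.*

*Proof.* The upper bound follows from Theorem 5.5, since $\Psi$ is nondecreasing in both arguments. For the lower bound, take $h$ and $q$ with $\mathbb Eq\ge1-2\nu$. By (2), $P_{h,q}$ has $R^*\le\nu$. Integrate Lemma 5.6(ii) over $x$ and take the supremum over $h$ and $q$. For the limit, put $r=m^{-2}$ and note that $\epsilon(\nu)\to0$. $\square$

## 6 Rejecting twice the error

Theorem 5.5 and Lemma 3.2 immediately give the following bound.

**Corollary 6.1.** *For every $P$, with probability at least $1-\delta$ Strategy 1 rejects mass at most $2R^*+46\,\omega(\epsilon(R^*))$. If $\mathfrak s<\infty$, this is at most*
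$$2R^*+O\left(\mathfrak s\sqrt{\frac{R^*(d\ln m+\ln(1/\delta))}{m}}+\mathfrak s\,\frac{d\ln m+\ln(1/\delta)}{m}\right).$$

Linear classifiers in two or more dimensions have infinite star number, but their limiting price is still twice the error.

**Theorem 6.2.** *Let $\mathcal H$ be the affine halfspaces in $\mathbb R^k$ and let $\mu$ have a density. Then $\omega(r)\to0$ as $r\to0$, and $\Psi(\nu)=\min\{2\nu,1\}$. If the density is bounded and has bounded support, then $\omega(r)=O(r^{1/(k+1)})$, with a constant depending on $k$ and $\mu$.*

*Proof.* We adapt the classical grid argument for convex sets. Given $\eta>0$, choose a cube $K$ and a number $M$ such that, outside a set of $\mu$-mass $\eta$, all points lie in $K$ and have density at most $M$. Divide $K$ into $J^k$ equal cells.

Fix $h$, $q$ and $y\in\{\pm1\}$, and let $Q$ be the restriction of $q\mu$ to $\{h=y\}$. Every point of $DIS(\mathcal B_q(h,r))\cap\{h=y\}$ lies in a halfspace $W=\{h'=-y\}$ with $Q(W)\le r$. Call such halfspaces *small*, and call a cell *heavy* if its $Q$-mass exceeds $r$.

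Suppose a small halfspace meets a cell, and its inward normal lies in the closed orthant of $v\in\{\pm1\}^k$. Then it contains all later cells on the diagonal through that cell in direction $v$, so none of those is heavy. For each $v$ there are at most $kJ^{k-1}$ diagonals. Hence at most $2^kkJ^{k-1}$ heavy cells meet a small halfspace. The cells that are not heavy have total $Q$-mass at most $rJ^k$. Summing over $y$,
$$\omega(r)\le2\left(\eta+rJ^k+\frac{2^kkM\,\mathrm{vol}(K)}{J}\right).$$
Take $J=\lceil r^{-1/(k+1)}\rceil$. This proves both claims about $\omega$, since $\eta$ is arbitrary in general and may be zero in the bounded case.

Lemma 3.2(ii) now gives $\Psi(\nu)\le\min\{2\nu,1\}$. For the converse, let $q$ be $0$ on a slab of mass just below $\min\{2\nu,1\}$ and $1$ elsewhere. The two equally oriented halfspaces bounded by the faces of the slab are at $q$-distance zero and disagree throughout its interior. $\square$

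Pointwise-competitive learners cannot achieve this.

**Proposition 6.3.** *For halfspaces in $\mathbb R^k$ there is a distribution whose marginal has a density, with $R^*=1/(k+2)$, on which every $\delta$-pointwise-competitive learner has expected rejection mass at least $1-2\delta$ for every $m$.*

*Proof.* Let $\mu$ be uniform on $k+2$ equal, sufficiently small balls. Those at the vertices of a simplex are labeled $+1$, and the one at its centroid is labeled $-1$. By convexity, no halfspace correctly labels one point from each ball. Averaging over such choices of points gives $R^*\ge1/(k+2)$.

Any $k+1$ of the centers are affinely independent, so some halfspace is correct on the corresponding balls. It must be wrong on the whole remaining ball, and it is a risk minimizer. Thus two risk minimizers disagree at every point of the support, and each such point is accepted with probability at most $2\delta$. $\square$

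The upper bound in Theorem 5.7 uses a radius of order $m^{-1/2}$, while the lower bound uses one of order $1/m$. We next show that the larger radius is needed for some classes.

We use the following change of measure. Suppose $P_0$ and $P'$ have the same marginal and differ only on a set of mass $1/m$. On that set, the label $-1$ has probability $1$ under $P_0$ and $1/3$ under $P'$. Then $\mathbb E_{P'}(dP_0/dP')^2=1+2/m$. By Cauchy–Schwarz, every event $E$ concerning a learner's output satisfies
$$P_0^m(E)\le e\sqrt{P'^m(E)}.\tag{5}$$

**Theorem 6.4.** *Let $m\ge2$ and $s\ge d\ge50\ln m$ be integers. Suppose $d/m\le\nu\le1/4$, $s\sqrt{d\nu/m}\le1$ and $\delta\le m^{-8}$. There are a class with VC-dimension at most $d$ and star number at most $3s$, and a distribution with $R^*=\nu$, on which every $\delta$-weakly optimal learner has expected rejection mass at least*
$$2\nu+\frac s4\sqrt{\frac{d\nu}{m}}.$$

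For $\delta=m^{-8}$, the second term matches Corollary 6.1 up to a factor $O(\ln m)$.

*Proof.* Let $\tau=\sqrt{d/(8\nu m)}\le1$ and $T=\lfloor\nu\tau m\rfloor$, so that $sT\le m/\sqrt8$. The domain has three parts:

- a *pool* $\mathbb F_2^d$, with total mass $2\nu$ spread uniformly;
- $s$ *rays* $\{(i,1),\dots,(i,T)\}$, each point having mass $1/m$;
- one further point carrying the remaining mass.

Choose disjoint sets $W_{i,t}\subseteq\mathbb F_2^d$ of size $\lceil2^d/(2m)\rceil$, one for each ray point. The complement $W_0$ of their union has more than $2^{d-1}$ elements. For $u\in\mathbb F_2^d$, let $h_u(x)=(-1)^{\langle u,x\rangle}$ on the pool. Off the pool let $h_u=-1$, except that $h_u=+1$ on $(i,1),\dots,(i,t)$ when $u\in W_{i,t}$.

There are $2^d$ hypotheses, so the VC-dimension is at most $d$. The pool points of a star are linearly independent. A star has at most two points on each ray, because the restrictions to a ray are nested. So $\mathfrak s\le d+2s\le3s$.

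Let $P_0$ give fair coin labels on the pool and the label $-1$ elsewhere. Then $R^*=\nu$. For every $u\in W_0$ we have $P_0=P_{h_u,q}$, where $q$ is $0$ on the pool and $1$ elsewhere. Since $|W_0|>2^{d-1}$, these hypotheses disagree at every nonzero pool point. By Lemma 5.6(ii), each such point is rejected with probability at least $1-2\delta$. By Lemma 5.6(i), each ray point is accepted with prediction $+1$ with probability at most $\delta$.

Let $E_{i,t}$ be the event that $(i,t)$ is the first accepted point of ray $i$ and $f(i,t)=-1$. Let $P'$ be $P_0$ with the label of $(i,t)$ changed to be $+1$ with probability $2/3$. For $u\in W_{i,t}$, let $P_u$ be $P'$ with $\mathbb E[Y\mid X]=\tau h_u(X)$ on the pool.

Distinct hypotheses are orthogonal on the pool. Under $P_u$, every hypothesis other than $h_u$ therefore has risk at least $\nu+1/(3m)$, whereas
$$R(h_u)=\nu(1-\tau)+\frac{t-1}{m}+\frac1{3m}<\nu+\frac1{3m}.$$
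So $h_u$ is the risk minimizer. On $E_{i,t}$ it is Bayes optimal at every accepted point and strictly better than $f$ at $(i,t)$. Hence $P_u^m(E_{i,t})\le\delta$.

Let $\bar P$ be the average of $P_u^m$ over $u\in W_{i,t}$. By orthogonality again,
$$\chi^2(\bar P\,\|\,P'^m)=\frac{(1+2\nu\tau^2)^m-1}{|W_{i,t}|}\le2m\,e^{d/4}\,2^{-d}\le m^{-20}.$$
So $P'^m(E_{i,t})\le\delta+m^{-10}\le2m^{-8}$, and (5) gives $P_0^m(E_{i,t})\le4m^{-4}$.

Under $P_0$, the probability that any ray point is accepted is thus at most $sT(4m^{-4}+\delta)\le2m^{-3}$. The expected rejection mass is at least
$$2\nu+\frac{sT}m-2^{-d}-2\delta-2m^{-3}\ \ge\ 2\nu+\frac{s(T-1)}{m}.$$
Finally, $\sqrt{d\nu m}\ge d\ge34$ implies $T-1\ge\sqrt{d\nu m/8}-2\ge\sqrt{d\nu m}/4$. $\square$

## 7 A proper strategy

We now require $f\in\mathcal H$, as in [1]. The predictor will be an empirical risk minimizer $\hat h$, so only the rejected set $U$ remains to be chosen. Keep the notation $Z=Y\hat h(X)$, and put
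$$D_h\triangleq\{x:h(x)\ne\hat h(x)\},\qquad a(A)\triangleq\mathbb E[Z\,\mathbb I(X\in A)].$$
For $g=\mathbb I(\mathcal X\setminus U)$ we have
$$R(\hat h,g)\le R(h,g)\iff a(D_h\setminus U)\ge0,\qquad\mu(U)\le2R(\hat h)+a(U).\tag{6}$$
The inequality on the right holds because $\mu(U)-a(U)=2\Pr\{X\in U,\ Z=-1\}$.

This suggests rejecting $D_h$ whenever $a(D_h\setminus U)$ is not clearly positive. Such a step increases $a(U)$ very little. It can, however, leave another hypothesis with a remainder too small to test. Strategy 2 ensures that any fixed hypothesis suffers this in only a few phases, and stops at a random phase.

---

**Strategy 2** Proper rejection with random stopping

---

**Input:** $S_m$, $\delta$, $d$, where $m\ge2$ and $m\ge2t+1$ for $t=\lceil2\log_2m/\delta\rceil$

**Output:** a proper selective classifier

1. Take $2t+1$ disjoint blocks of size $n=\lfloor m/(2t+1)\rfloor$. Set $\sigma=\sigma(n,\delta/(6t),d)$ and $r=15\sigma$.
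2. Let $\hat h$ minimize the error on the first block. If $r>1$, reject everything and stop. Otherwise set $U=\emptyset$.
3. For $j=1,\dots,t$, perform Steps 4 and 5, each on a fresh block, and then set $U_j=U$.
4. Add to $U$, all at once, every $D_h$ with $\hat\mu(D_h\setminus U)\le5r$. Call the result $V$.
5. For $i=1,2,\dots$, look for $h$ such that $D=D_h\setminus U$ satisfies
$$\text{(I)}\ \ \hat\mu(D)\ge\max\{r,\ \hat\mu(D_h\setminus V)/4\},\qquad\text{(II)}\ \ \hat a(D)\le5\sigma\sqrt{i\,\hat\mu(D)}.$$
If there is one, add $D$ to $U$. Otherwise end the step.
6. Draw $J$ uniformly from $\{1,\dots,t\}$. Return $\hat h$ and $g=\mathbb I(\mathcal X\setminus U_J)$.

---

**Theorem 7.1.** *Strategy 2 is $\delta$-weakly optimal. For every $P$, with probability at least $1-\delta$,*
$$1-\Phi(\hat h,g)\le2R^*+r+30\,t\,\omega(r)\log_2m,\qquad r=\tilde O\Big(\sqrt{d/(\delta m)}\Big).$$
*For fixed $\delta$, this is $2R^*+o(1)$ whenever $\omega(r)=O(r^c)$ for some $c>0$. That condition holds if $\mathfrak s<\infty$, and for halfspaces under a bounded density with bounded support.*

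*Proof.* We may assume $r\le1$. Note that $r\ge1/m$.

*Deviations.* Consider a block used in Step 4 or 5. Condition on the earlier blocks, and let $U^0$ be the rejected set when this block is opened. Call a set *of order $i$* if it has the form
$$D_h\setminus(U^0\cup D_{h_1}\cup\dots\cup D_{h_{i-1}}).$$
As $D$ ranges over these sets, the events $\{X\in D\}$ and $\{X\in D,\ Z=\pm1\}$ have $\Pi(2n)\le3(2n+1)^{id}$. Apply Theorem 5.1 with failure probability $2^{-i}\delta/(6t)$, and take a union bound over $i$ and over the blocks. With probability at least $1-\delta/2$, the first block satisfies (4) and all these events satisfy
$$|P(A)^{1/2}-\hat P(A)^{1/2}|\le\sigma\sqrt i.\tag{7}$$
Assume this from now on.

The sets added in one execution of Step 5 are disjoint and have empirical mass at least $r$. So only orders $i\le1/r+1\le2/r$ occur, and for them $\sigma\sqrt i\le\sqrt r/10$. If $D$ has such an order $i$ and $\hat\mu(D)\ge r$, then (7) gives
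$$|a(D)-\hat a(D)|\le4\sigma\sqrt{i\,\hat\mu(D)}+2\sigma^2i\le5\sigma\sqrt{i\,\hat\mu(D)}.\tag{8}$$

*Weak optimality.* Fix a risk minimizer $h^*$ and put $\ell_j=\mu(D_{h^*}\setminus U_j)$, with $U_0=\emptyset$. Call phase $j$ *bad* if $a(D_{h^*}\setminus U_j)<0$.

In a bad phase $\ell_{j-1}>4r$. Otherwise (7) would give $\hat\mu(D_{h^*}\setminus U_{j-1})\le(2.1)^2r\le5r$, and Step 4 would reject all of $D_{h^*}$.

By (8), $h^*$ must fail (I) at the end of a bad phase, since satisfying (I) and failing (II) would make $a(D_{h^*}\setminus U_j)$ positive. Applying (7) twice,
$$\sqrt{\ell_j}\le\max\Big\{\sqrt r,\ \tfrac12\big(\sqrt{\ell_{j-1}}+\tfrac{\sqrt r}{10}\big)\Big\}+\tfrac{\sqrt r}{10}\le0.575\sqrt{\ell_{j-1}}.$$
Thus each bad phase starts with $\ell_{j-1}>4/m$ and at least halves it. The sequence $\ell_j$ never increases, so at most $\log_2m$ phases are bad. Phase $J$ is bad with probability at most $\delta/2$, and (6) gives weak optimality.

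*Coverage.* We bound the increase of $a(U)$ in one phase. By (7), every $h$ used in Step 4 lies in $\mathcal B_q(\hat h,6r)$ for $q=\mathbb I(\mathcal X\setminus U_{j-1})$. That step therefore adds mass at most $\omega(6r)\le6\,\omega(r)$.

Suppose Step 5 adds the disjoint sets $A_1,\dots,A_N$, using $h_1,\dots,h_N$. By (II), (8) and Cauchy–Schwarz,
$$\sum_ia(A_i)\le10\sigma\sum_i\sqrt{i\,\hat\mu(A_i)}\le10\sigma N\le rN.$$
To bound $N$, group the indices according to $\hat\mu(A_i)\in[2^lr,2^{l+1}r)$. There are at most $1+\log_2m$ groups. In group $l$, (I) and (7) give
$$\mu(A_i)\ge0.81\cdot2^lr,\qquad\mu(D_{h_i}\setminus V)\le(2.1)^2\hat\mu(A_i)\le9\cdot2^lr.$$
So the sets of this group lie in $DIS(\mathcal B_q(\hat h,9\cdot2^lr))\setminus V$, where $q=\mathbb I(\mathcal X\setminus V)$. By Lemma 3.2(iii), this region has mass at most $9\cdot2^l\omega(r)$. Each group therefore has at most $12\,\omega(r)/r$ members.

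One phase thus increases $a(U)$ by at most $(18+12\log_2m)\,\omega(r)\le30\,\omega(r)\log_2m$. Finally, (4) gives $2R(\hat h)\le2(\sqrt{R^*}+2\sigma)^2\le2R^*+r$. The bound follows from (6). $\square$

Strategy 1 depends logarithmically on $1/\delta$, and Strategy 2 polynomially. This difference is unavoidable.

**Theorem 7.2.** *Fix $\nu\in(0,1/4]$. Let $\mathcal H$ consist of the classifiers on the circle $\mathbb R/\mathbb Z$ that are positive exactly on an arc $[c,c+\nu)$. Let $P_0$ have the uniform marginal and all labels $-1$. Then $R^*=\nu$ and $\mathfrak s\le4\lceil1/\nu\rceil$. For $m\ge1/\nu$, every proper $\delta$-weakly optimal learner satisfies*
$$P_0^m\{\Phi(f,g)>\nu+1/m\}\le e\,m\sqrt\delta.$$

For example, at $\delta=m^{-3}$ every proper learner rejects at least $1-\nu-o(1)$ in expectation, while Strategy 1 rejects at most $2\nu+o(1)$.

*Proof.* Every hypothesis has risk $\nu$. Cut the circle into $\lceil1/\nu\rceil$ arcs of length at most $\nu$. On each of them the positive sets are prefixes or suffixes. These form two nested families, so a star has at most four points there.

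Now cut the circle into cells $I_j=[j/m,(j+1)/m)$. Let $P_j$ be $P_0$ with the labels on $I_j$ changed to be $+1$ with probability $2/3$. Let $A_j$ be the arc of length $\nu$ that ends at the right end of $I_j$. It contains $I_j$, so it defines a risk minimizer $h_j$ for $P_j$. Let $E_j$ be the event that $R(f,g)>R(h_j,g)$, with risks computed under $P_j$. Then $P_j^m(E_j)\le\delta$, and (5) gives $P_0^m(E_j)\le e\sqrt\delta$.

It remains to show that $\Phi(f,g)>\nu+1/m$ implies some $E_j$. Let $A=[c,c+\nu)$ be the positive arc of $f$. Let $z\ge c+\nu$ be the largest number such that $g=0$ almost everywhere on $[c+\nu,z)$. More than $1/m$ of accepted mass lies outside $A$, so $z<c+1-1/m$. Let $I_j$ be the cell containing $z$.

Up to a null set, the accepted part of $A_j\setminus A$ lies in $I_j$, and it has positive mass by the choice of $z$. There $h_j$ predicts the more likely label under $P_j$ and $f$ does not. On $A\setminus A_j$ the label is $-1$, so $h_j$ is right and $f$ is wrong. Elsewhere they agree. Hence $E_j$ occurs. $\square$

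## 8 Related work

The closest results are those of El-Yaniv and Wiener [1, 3] and Gelbhart and El-Yaniv [4]. Step 6 of Strategy 1 is their low-error strategy. The bound of [4] is $\theta(R_0)R_0$, where $R_0=2R^*+O(\epsilon(R^*))$ and $\theta(R_0)$ is the disagreement coefficient over radii above $R_0$. Strategy 1 also satisfies a bound of this form, since by Lemma 5.2 the set $G$ lies within distance $2R^*+8\epsilon(R^*)$ of $h^*$. We do not pursue the faster rates that localization can give under a Bernstein condition. Forcing a rejection by adding a point mass, as in Lemma 5.6, follows the noise-free optimality argument of [2].

Other abstaining learners reject a constant multiple of $R^*$ but allow slack in the risk. Freund, Mansour and Schapire [12] bound the error by roughly $2R^*$ and, under further conditions, the rejection mass by roughly $5R^*$. Bousquet and Zhivotovskiy [13] charge $1/2-p$ for each rejection and obtain total cost $R^*+\tilde O(d/(pm))$. For small $p$ this also limits the rejection mass to about $2R^*$, but it gives no exact comparison with $h^*$ on the accepted region. Montasser [18] competes on the accepted rounds of an online problem, with sublinear additive regret.

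Several ingredients of our proofs have precedents. Balsubramani and Freund [10] use linear programming duality to identify when a vote over a finite ensemble is guaranteed to beat its best member. The construction of $q$ in Lemma 5.4 follows the minimax proof of the dense model theorem [11]. Puchkin and Zhivotovskiy [14] use a related dichotomy in active learning: either the low-error set has small diameter, or abstention yields negative excess cost. What we add is that the dual solution is itself a hard instance for weak optimality, so that one duality gives both sides of Theorem 5.7.

Improper learners that exploit disagreement among near-optimal hypotheses appear in [16] and in Hanneke's active learner [15], which removes the disagreement coefficient from the leading term of the label complexity. The repeated removal of pairwise disagreement regions in Strategy 2 resembles steps of [15, 17]. Those algorithms tolerate a positive excess error. Step 4 and the random stopping time are what allow Strategy 2 to tolerate none.

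## 9 Conclusion

For learners that may predict with a vote, we determined the limiting price of weak optimality for every VC class and every marginal. It equals the price of noise-free learning with twice as many erasures as there are errors. Pointwise competitiveness can cost much more, and so can proper prediction at very high confidence.

Some questions remain. At finite sample sizes the two radii in Theorem 5.7 differ, and we do not know the optimal radius for each individual class. We have not determined the exact price for proper learners. Our rate for halfspaces deteriorates with the dimension. Finally, both strategies rely on empirical risk minimization, and efficient versions would be needed to use them in practice.
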